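\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\dersens}[1]{\mathrm{DS}_{#1}}
\newcommand{\gencauchy}[1]{\mathit{GenCauchy}({#1})}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\title{Differential Privacy from Derivative Sensitivity using the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Laud, Pankova and Pettai: generalized Cauchy noise, scaled to a smooth upper bound on the norm of the derivative of a query, makes the query differentially private. The original proof imports two stability estimates for the noise, chains them along a subdivided segment, and passes to a limit. We compare the two output densities directly, using the mean value theorem once and the triangle inequality of an $\ell_p$-norm in the plane once. The hypotheses are unchanged, and the privacy parameter is slightly smaller.
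\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{Dwork06} requires that nearby databases lead to similar distributions of answers. For a numeric query, this is usually arranged by adding noise. If the query changes quickly near some databases and slowly near others, it is desirable to use less noise at the latter. The noise level then depends on the data, and the privacy proof has to account for changes in both the true answer and the noise level.

Laud, Pankova and Pettai~\cite{LPP18} do this for databases that are points of a Banach space. They start from a function $c$ that bounds the norm of the derivative of the query $f$, and that changes by a factor of at most $e^{\beta}$ per unit of distance. They release $f(x)+\frac{c(x)}{b}\cdot\eta$, where the density of $\eta$ is proportional to $1/(1+|z|^\gamma)$. Their main theorem~\cite[Theorem~3]{LPP18}, on which their analysis of SQL queries rests, states that this mechanism is $(\gamma+1)(b+\beta)$-differentially private.

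The difficulty in proving it is that the mean value theorem bounds $|f(x)-f(x')|$ by the value of $c$ at an intermediate point, whereas the noise is scaled by its values at the endpoints. If $x$ and $x'$ are at distance $L$, these values may differ by a factor of $e^{\beta L}$. The proof in~\cite{LPP18} removes this factor by cutting the segment into $n$ pieces, adding up the privacy losses of the pieces, and letting $n$ tend to infinity.

In this paper, we show that the factor does not have to be removed. The expression $1+|z|^\gamma$ is the $\gamma$-th power of the $\ell_\gamma$-norm of the vector $(1,z)$. Since a norm is homogeneous, the factor $e^{\beta L}$ that is paid anyway for the change of the noise level also covers the loss in the mean value theorem. After fixing the notation (Sec.~\ref{sec:prelim}), we give the resulting proof (Sec.~\ref{sec:proof}) and compare it with the original one (Sec.~\ref{sec:compare}). The proof uses no result from the privacy literature.

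\section{Related Work}

Smooth upper bounds and generalized Cauchy noise are due to Nissim et al.~\cite{NRS07}, who estimate separately the effects of shifting and of rescaling the noise. Bun and Steinke~\cite{BS19} give estimates of this kind for other distributions, and Yamamoto and Shibuya~\cite{YS24} improve the constants for the generalized Cauchy distribution.

DP with respect to a general metric is studied by Chatzikokolakis et al.~\cite{CABP13}, and Liang and Yi~\cite{LY24} develop smooth sensitivity in that setting. Derivative sensitivity, the mechanism that we analyse, and the use of the mean value theorem for it all come from Laud et al.~\cite{LPP18}. Their framework was later published in~\cite{LPP20}. Our comparisons are with the proof in~\cite{LPP18}.

Hlad\'{\i}k and T\v{e}tek~\cite{HT25} analyse their PolyPlace noise by integrating the derivative of the log-density along a path of locations and scales. This method could be applied here too. It would need bounds on both partial derivatives of the log-density, and also a treatment of the points where $c$ is not differentiable. We differentiate neither the density nor $c$.

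The argument closest to ours is that of Yamamoto and Shibuya~\cite[Lemma~10]{YS26}. For neighbouring databases and a smooth bound on local sensitivity, they handle the shift and the rescaling together through the inequality $|z'|\leq e^\beta(|z|+1)$ between the two noise values that explain the same output. They then construct new densities to fit this inequality. Our inequality~(\ref{eq:z}) is its counterpart at distance $L$. What we add is that it follows already from a bound on the derivative, at every distance, and that for generalized Cauchy noise it suffices for the constant of~\cite{LPP18}. The norm estimate that we apply to it is, for $\gamma=2$, a standard form of Peetre's inequality; see e.g.~\cite[Sec.~10.1]{Hor83}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy and Noise}

Throughout, the set of databases $X$ is an open convex subset of a Banach space with norm $\norm{\cdot}$, possibly the whole space. A \emph{mechanism} $g$ assigns a real random variable $g(x)$ to each $x\in X$.

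\begin{definition}[differential privacy,~\cite{CABP13,Dwork06}]\label{def:dp}
A mechanism $g$ is \emph{$\epsilon$-differentially private} if
\[
\Pr[g(x)\in Y]\leq e^{\epsilon\norm{x-x'}}\cdot\Pr[g(x')\in Y]
\]
for all $x,x'\in X$ and all measurable $Y\subseteq\RR$.
\end{definition}

The definition in~\cite{LPP18} asks for this only when $\norm{x-x'}=1$, but the proof there covers all distances, and so does ours.

\begin{definition}[generalized Cauchy distribution,~\cite{NRS07}]
For $\gamma>1$, we write $\gencauchy{\gamma}$ for the distribution on $\RR$ with density $h(z)=C_\gamma/(1+|z|^\gamma)$, where $C_\gamma$ is the normalizing constant.
\end{definition}

\subsection{Norms and derivatives}

We need two textbook facts. The first is Minkowski's inequality in the plane.

\begin{fact}\label{fact:norm}
For $\gamma\geq 1$, the function $\norm{(u,w)}_\gamma=(|u|^\gamma+|w|^\gamma)^{1/\gamma}$ is a norm on $\RR^2$. It is increasing in $|u|$ and in $|w|$.
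\end{fact}

Let $df_v$ denote the Fr\'echet derivative of $f$ at $v$, and $\norm{df_v}$ its operator norm. The second fact is the one-variable mean value theorem, applied to $t\mapsto f(x'+t(x-x'))$ on $[0,1]$.

\begin{fact}\label{fact:mvt}
If $f:X\to\RR$ is Fr\'echet differentiable and $x,x'\in X$, then $|f(x)-f(x')|\leq\norm{df_v}\cdot\norm{x-x'}$ for some $v$ on the segment between $x$ and $x'$.
\end{fact}

\section{Privacy from Derivative Sensitivity}

\subsection{The theorem and its proof}\label{sec:proof}

The theorem is stated in terms of the following two notions.

\begin{definition}[derivative sensitivity,~\cite{LPP18}]
For a Fr\'echet differentiable $f:X\to\RR$, the \emph{derivative sensitivity} at $x$ is $\dersens{f}(x)=\norm{df_x}$.
\end{definition}

\begin{definition}[smoothness,~\cite{LPP18,NRS07}]
A function $c:X\to[0,\infty)$ is \emph{$\beta$-smooth} if all $x,x'\in X$ satisfy $c(x)\leq e^{\beta\norm{x-x'}}c(x')$.
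\end{definition}

\begin{theorem}\label{thm:main}
Let $\gamma>1$, $b>0$, $\beta\geq 0$ and $\eta\sim\gencauchy{\gamma}$. Suppose that $f:X\to\RR$ is Fr\'echet differentiable, and that $c\geq\dersens{f}$ is $\beta$-smooth. Then the mechanism $g(x)=f(x)+\frac{c(x)}{b}\cdot\eta$ is $\epsilon$-differentially private for $\epsilon=\gamma b+(\gamma+1)\beta$. In particular, it is $(\gamma+1)(b+\beta)$-differentially private.
\end{theorem}

\begin{proof}
Fix $x,x'\in X$, and put $L=\norm{x-x'}$ and $K=e^{\beta L}\geq 1$. By smoothness, $c$ is at most $Kc(x')$ on the segment between $x$ and $x'$, and hence so is $\dersens{f}$. Using Fact~\ref{fact:mvt}, we get
\begin{equation}\label{eq:twopoint}
c(x)\leq K\,c(x')\qquad\text{and}\qquad |f(x)-f(x')|\leq KL\,c(x')\enspace.
\end{equation}
If $c(x')=0$, then (\ref{eq:twopoint}) shows that $g(x)$ and $g(x')$ are the same constant, and we are done. Otherwise $0<c(x')\leq Kc(x)$, again by smoothness.

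Fix an output $y\in\RR$, and let $z$ and $z'$ be the values of the noise that produce it from $x$ and from $x'$:
\[
y=f(x)+\frac{c(x)}{b}\,z=f(x')+\frac{c(x')}{b}\,z'\enspace.
\]
Solving for $z'$ and using (\ref{eq:twopoint}) gives
\begin{equation}\label{eq:z}
|z'|=\frac{|c(x)\,z+b\,(f(x)-f(x'))|}{c(x')}\leq K(|z|+bL)\enspace.
\end{equation}
We apply in turn (\ref{eq:z}) together with $1\leq K$, the triangle inequality of Fact~\ref{fact:norm}, and $\norm{(1,z)}_\gamma\geq 1$:
\begin{equation}\label{eq:norm}
\begin{aligned}
\norm{(1,z')}_\gamma&\leq K\norm{(1,|z|+bL)}_\gamma\\
&\leq K\bigl(\norm{(1,z)}_\gamma+bL\bigr)\leq K(1+bL)\norm{(1,z)}_\gamma\enspace.
\end{aligned}
\end{equation}
The densities of $g(x)$ and $g(x')$ at $y$ are $b\,h(z)/c(x)$ and $b\,h(z')/c(x')$. Their ratio is therefore
\[
\frac{c(x')}{c(x)}\cdot\left(\frac{\norm{(1,z')}_\gamma}{\norm{(1,z)}_\gamma}\right)^{\gamma}
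\leq K^{\gamma+1}(1+bL)^\gamma\leq e^{(\gamma+1)\beta L+\gamma bL}=e^{\epsilon L}\enspace.
\]
Integrating the densities over $y\in Y$ gives the inequality of Def.~\ref{def:dp}.\qed
\end{proof}

\subsection{Why no subdivision is needed}\label{sec:compare}

The proof in~\cite{LPP18} takes two estimates from~\cite{NRS07}. Shifting noise of scale $s$ by $\delta$ changes its log-density by at most $(\gamma+1)|\delta|/s$, and multiplying the scale by $r$ changes it by at most $(\gamma+1)|\ln r|$. Applied to (\ref{eq:twopoint}), these bound the logarithm of the density ratio by
\[
(\gamma+1)\ln K+(\gamma+1)\,K\,bL\enspace.
\]
The second term grows exponentially with $L$. Subdivision replaces the $K$ in it by $K^{1/n}$, and the limit replaces that by $1$.

From the same inequalities (\ref{eq:twopoint}), we obtain
\[
(\gamma+1)\ln K+\gamma\ln(1+bL)\enspace.
\]
The two occurrences of $K$ in (\ref{eq:twopoint}) become one common factor in (\ref{eq:z}), which is taken out of the norm before the shift is estimated. Thus (\ref{eq:z}) and (\ref{eq:norm}) take the place of both imported estimates, the subdivision, the summation of the losses, and the limit.

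\subsection{Minima and maxima}

Differentiability was used only to obtain (\ref{eq:twopoint}). Hence the proof also covers the noise level that is used in~\cite[Sec.~4.5]{LPP18} for minima and maxima, which need not be differentiable.

\begin{corollary}
Let $f_1,\ldots,f_m:X\to\RR$ be Fr\'echet differentiable, and let each $c_i\geq\dersens{f_i}$ be $\beta$-smooth. Then the conclusion of Theorem~\ref{thm:main} holds for $f=\min_i f_i$ and for $f=\max_i f_i$, with $c=\max_i c_i$.
\end{corollary}

\begin{proof}
The function $c$ is $\beta$-smooth and bounds every $\dersens{f_i}$, so (\ref{eq:twopoint}) holds for every $f_i$. It then holds for $f$, because $|f(x)-f(x')|\leq\max_i|f_i(x)-f_i(x')|$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged.\qed
\end{proof}

\section{Limitations}

Our value of $\epsilon$ is smaller by $b$ than the one in~\cite{LPP18}, but it is not optimal. Running the subdivision argument with the sharper shift and rescaling estimates recorded in~\cite[Sec.~3.1]{YS26} gives a smaller value, at the price of a longer proof. Our argument also depends on the density being a negative power of a norm of $(1,z)$, so it does not apply to light-tailed noise such as Laplace or Gaussian.

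\section{Conclusion}

We have proved the privacy theorem for derivative sensitivity at full strength by a single comparison of two densities. Calculus is needed only for the two-point bounds (\ref{eq:twopoint}), and the rest is the triangle inequality in the plane.

\end{document}
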